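# Continuous k-Sparse Attention and the Prime Factors of the Number of Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention lets each query attend to $k$ of $N$ keys, and its weights jump whenever the selected set changes. We ask how large $k$ must be before some other selection rule can avoid such jumps. We consider rules that see one query and $N$ distinct keys in $\mathbb R^d$, are equivariant under permutations of the keys, and return a probability vector with at most $k$ non-zero entries. Let $\kappa(N,d)$ be the least $k$ for which such a rule can be continuous, and let $\lambda(N)$ be the largest prime power dividing $N$.

We prove that $\lambda(N)\le\kappa(N,d)\le\lambda(N)(1+\log_2 dN)$ for all $N,d\ge2$. For every fixed $d\ge5$, we obtain the exact value $\kappa(N,d)=2\lambda(N)$ on a set of $N$ of lower density above $0.95$. In dimension 5, for instance, 4096 keys require $k=4096$, while 4094 keys require exactly $k=178$. The upper bound is non-constructive. It follows from a general existence theorem for equivariant maps, which we derive from the Goodwillie tower and the Segal conjecture.

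## 1 | Introduction

Graph Transformers let any two nodes exchange information, which is expensive on large graphs. The k-MIP Graph Transformer of De Schouwer [1, 2] reduces this cost by keeping only the $k$ highest-scoring keys for each query. A hard budget of $k$ keys gives a backward pass whose cost is linear in the number of nodes.

This sparsification gives up a property of full attention: continuity. When two keys exchange ranks $k$ and $k+1$, a positive weight moves from one to the other. The universal approximation theorems of [1, 2] concern continuous equivariant targets, but they measure the error in $L^p$ and do not detect these jumps.

One might hope to remove the jumps by selecting keys differently. Indeed, [1] suggests both other key-query metrics and selection rules that favour diverse keys. For sequences, a rule could fall back on the first position when scores are nearly tied. The nodes of a graph have no first position. This leads to the following question.

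**Research question.** How many keys must a query be allowed to attend to, if its attention weights are to be both continuous and permutation equivariant?

We assume throughout that the keys are distinct, that the weights sum to one, and that the rule sees only the query vector and the keys. Under these assumptions, the answer depends on the prime factorisation of $N$. Our contributions are:

- We show that a continuous rule needs $k\ge\lambda(N)$ when $d\ge2$, and $k\ge\min\{N,2\lambda(N)\}$ when $d\ge5$.
- We prove an upper bound that is always within a factor $1+\log_2 dN$ of $\lambda(N)$. For fixed $d$, it is $O(\log^2N)$ for infinitely many $N$. The best earlier general bound we know of is $N-1$, for $N$ not a prime power.
- We show that, for fixed $d\ge5$, the two bounds coincide on a set of $N$ of lower density above $0.95$.
- We show that one key beyond the threshold suffices for a continuous rule that equals k-MIP attention away from near-ties.

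Chapter 2 discusses earlier work, and chapter 3 collects definitions and cited results. Chapter 4 describes the continuous version of k-MIP attention. Chapter 5 states the bounds and then gives all proofs. Chapter 6 discusses limitations.

## 2 | Background

### 2.1 Sparse Attention and Continuity

Top-$k$ attention was introduced for language models in [3] and brought to graphs in [1]. Sparsemax [4] is continuous and often sparse, but has no hard budget: tied scores receive equal weights. The discontinuity set of top-$k$ gating in mixtures of experts is studied in [5].

Closest in spirit is the work of Dym, Lawrence and Siegel [6]. They show that point clouds in dimension at least two cannot be ordered continuously, and they study continuous weightings of orderings. Our question concerns weightings of the points themselves.

### 2.2 Equivariant Maps from Configuration Spaces

Whether a continuous rule can always omit one key is a known topological problem in another form. It asks for an equivariant map from a configuration space to the boundary of a simplex. The obstruction for prime powers goes back to Vassiliev [7] and was used for convex equipartitions in [8]. Blagojević and Ziegler [9] proved that, for $d=2$, the map exists exactly when $N$ is not a prime power. The strategy of removing such obstructions one prime at a time is due to Özaydin [10].

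Avvakumov and Kudrya [11] obtained the map for every compact free domain, provided that $N$ is neither a prime power nor twice one. They conjectured that this fails for twice a prime power, which our Theorem 8(b) confirms.

The existence results above give $k=N-1$. For smaller $k$, the target is a wedge of spheres whose dimension can be far below that of the domain, and many higher obstructions arise. We resolve the target by infinite loop spaces and apply the Segal conjecture, an idea from Carlsson's work on the Sullivan conjecture [12]. Our resolution is the Goodwillie tower [13]. Its layers involve partition complexes [14, 15], whose fixed points were determined in [16, 17]. Lemma 12 is the part of that computation we need.

## 3 | Preliminaries

### 3.1 Sparse Attention Rules

Let $F(d,N)$ be the space of $N$-tuples of distinct points of $\mathbb R^d$. Let $\Delta_{N,k}$ be the space of probability vectors in $\mathbb R^N$ with at most $k$ non-zero entries. It is the $(k-1)$-skeleton of a simplex, and hence $(k-2)$-connected. The symmetric group $S_N$ acts on both spaces.

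**Definition 1.** A *$k$-sparse rule* is a function $a:\mathbb R^d\times F(d,N)\to\Delta_{N,k}$ such that $a(\boldsymbol q,\sigma\boldsymbol K)=\sigma a(\boldsymbol q,\boldsymbol K)$ for all $\sigma\in S_N$. Its *jump* at $(\boldsymbol q,\boldsymbol K)$ is the infimum, over neighbourhoods $U$ of $\boldsymbol K$, of the total variation diameter of $a(\boldsymbol q,U)$.

One row of k-MIP attention is such a rule, with $d=d_{kq}$, if ties are broken by the lexicographic order of the keys. Some distinctness assumption is unavoidable, because equivariance forces uniform weights on $N$ identical keys.

**Definition 2.** The *continuity threshold* $\kappa(N,d)$ is the least $k$ for which a continuous $k$-sparse rule exists.

By fixing or ignoring the query, we see that $\kappa(N,d)$ is also the least $k$ admitting a continuous equivariant map $F(d,N)\to\Delta_{N,k}$. Below, a *$G$-map* is a continuous $G$-equivariant map. We write $V_n=\{x\in\mathbb R^n:\sum_i x_i=0\}$.

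**Theorem 3** (Theorems 1.2 and 3.13 in [9])**.** *Let $d,n\ge2$.*

*(a) $F(d,n)$ deformation retracts equivariantly onto a finite free $S_n$-CW complex of dimension $(d-1)(n-1)$.*

*(b) If $n$ is a prime power, there is no $S_n$-map $F(d,n)\to V_n^{\oplus(d-1)}\setminus\{0\}$.*

### 3.2 Tools from Homotopy Theory

This section is needed only for the upper bound. A spectrum is *connective* if its negative homotopy groups vanish. We write $X^\wedge_p$ for $p$-completion, $X^{hG}$ for homotopy fixed points, $X_{hG}$ for homotopy orbits, and $\mathbb D$ for the Spanier–Whitehead dual.

For a finite lattice $L$, let $M(L)$ be its order complex with all chains that miss $\hat0$ or $\hat1$ collapsed to a base point. For a one-element lattice this is $S^0$. The dimension of $M(L)$ is the length of $L$. We write $\Pi_j$ for the lattice of partitions of $\{1,\dots,j\}$.

**Theorem 4** (Björner–Walker [18], suspended twice)**.** *If the complements $y$ of an element $x\in L$ form an antichain, then*
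$$M(L)\simeq\bigvee_y M([\hat0,y])\wedge M([y,\hat1]).$$
*An empty wedge is a point.*

**Theorem 5** (Goodwillie [13, §§1–2]; part (d) from [14, 15])**.** *A homotopy functor $T$ on based or unbased spaces has natural approximations $T\to P_jT$, with $P_0T\simeq T(*)$ and $P_iP_jT\simeq P_{\min(i,j)}T$. They have the following properties.*

*(a) $P_j$ commutes with homotopy fibres. If a natural map $T\to T'$ is $((j+1)c-O(1))$-connected on $c$-connected spaces, then $P_jT\to P_jT'$ is an equivalence.*

*(b) Write $P_jY$ for $(P_j\mathrm{id})(Y)$. If $Y$ is $c$-connected and $c\ge1$, then $Y\to P_jY$ is $((j+1)c+1)$-connected.*

*(c) Let $j\ge1$, and call $T$ $j$-homogeneous if $T\simeq P_jT$ and $P_{j-1}T\simeq*$. Every $j$-homogeneous functor to based spaces is $\Omega^\infty$ of a $j$-homogeneous functor to spectra, which is unique up to natural equivalence.*

*(d) For based $Y$, the fibre of $P_jY\to P_{j-1}Y$ is naturally $\Omega^\infty\big((\mathbb DM(\Pi_j)\wedge Y^{\wedge j})_{hS_j}\big)$.*

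**Theorem 6** (Segal conjecture [19] and tom Dieck splitting [20])**.** *Let $\Gamma$ be a finite $p$-group and $Z$ a finite based $\Gamma$-complex. Naturally in $Z$,*
$$\big((\Sigma^\infty Z)^\wedge_p\big)^{h\Gamma}\simeq\bigvee_{(H)}\big(\Sigma^\infty(Z^H)_{h(N_\Gamma H/H)}\big)^\wedge_p,$$
*where $H$ runs over the conjugacy classes of subgroups. In particular, this spectrum is connective.*

We also use three standard facts.

**F1** [21, 22]. On simply connected spaces, $p$-completion preserves fibre sequences and the connectivity of maps. It commutes with $\Omega^\infty$ on 1-connected spectra. A simply connected space $X$ is naturally the homotopy pullback of $\prod_pX^\wedge_p\to(\prod_pX^\wedge_p)_{\mathbb Q}\leftarrow X_{\mathbb Q}$.

**F2** (transfer). If a finite group $G$ with Sylow $p$-subgroup $A$ acts on a $p$-local spectrum $W$, then $W^{hG}$ and $W_{hG}$ are natural retracts of $W^{hA}$ and $W_{hA}$, respectively.

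**F3** [20]. For a finite group $\Gamma$, the geometric fixed point functors $\Phi^H$ on genuine $\Gamma$-spectra preserve smash products and duals of finite spectra, and $\Phi^H\Sigma^\infty Z=\Sigma^\infty Z^H$. If every $\Phi^HW$ is connective, then $W$ can be built from cells $(\Gamma/H)_+\wedge S^i$ with $i\ge0$. If $W$ is also finite, it is a retract of a finite complex of such cells.

## 4 | Method

A continuous rule that ignores the query would be of little use. We therefore show how any $S_N$-map $b:F(d,N)\to\Delta_{N,k-1}$ can serve as a fallback inside k-MIP attention.

Fix $\delta>0$ and $k<N$. Let $e_j=\boldsymbol q\cdot\boldsymbol k_j/\sqrt d$ be the scores, sorted as $e_{(1)}\ge\dots\ge e_{(N)}$. Put
$$\varphi(t)=\min\{1,t_+/\delta\},\qquad g=e_{(1)}-e_{(2)},\qquad\tau=\varphi(2g-\delta).$$
We define $a_j=w_j/\sum_iw_i$, where
$$w_j=\tau\exp(e_j)\,\varphi(e_j-e_{(k+1)})+(1-\tau)\Big[(e_j-e_{(2)})_++(\delta/2-g)_+\,b_j(\boldsymbol K)\Big].\tag{4.1}$$
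The first term fades a key out before it leaves the top $k$. As the two best scores approach each other, the weight first moves to the best key and then to the fallback.

**Proposition 7.** *Let $\kappa(N,d)<k<N$ and $\delta>0$. Then (4.1) defines a continuous $k$-sparse rule. It equals k-MIP attention whenever $e_{(1)}-e_{(2)}\ge\delta$ and $e_{(k)}-e_{(k+1)}\ge\delta$.*

Above the threshold, k-MIP attention can thus be made continuous by changing it on a set that shrinks to measure zero with $\delta$. Below the threshold, no continuous rule exists.

## 5 | Theoretical Results

We bound $\kappa(N,d)$ from below in section 5.1 and from above in section 5.2, and compare the bounds in section 5.3. The proofs are collected in section 5.4.

### 5.1 Lower Bounds

#### 5.1.1 Results

**Theorem 8.** *Let $N\ge2$.*

*(a) If $d\ge2$ and $k<\lambda(N)$, then for every $k$-sparse rule and every fixed query, the supremum of the jumps is at least $1-k/\lambda(N)$. In particular, $\kappa(N,d)\ge\lambda(N)$.*

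*(b) If $d\ge5$, then $\kappa(N,d)\ge\min\{N,2\lambda(N)\}$.*

#### 5.1.2 Discussion

Part (a) follows from Theorem 3 by a standard clustering argument. Part (b) also uses the fact that the clusters can be exchanged along a path. It needs some assumption on the dimension: [9] gives $\kappa(6,2)\le5$, whereas $\kappa(6,5)=6$.

The point cloud experiments in [1] use $k=10$ and $d_{kq}=5$. With these values, a continuous rule can exist only if $N\le10$ or $N$ divides 60. At $N=4096$, the graph size reported there for S3DIS, every 10-sparse rule has a jump larger than $0.997$.

### 5.2 Upper Bound

#### 5.2.1 Results

We write $r=p^v\,\|\,N$ if $p$ is prime, $v\ge1$, and $r$ is the largest power of $p$ dividing $N$.

**Theorem 9.** *For all $N,d\ge2$,*
$$\kappa(N,d)\le\max_{r=p^v\,\|\,N}\ r\cdot\max\Big\{2,\Big\lceil\log_p\frac{dN}{r}\Big\rceil\Big\}\le\lambda(N)(1+\log_2dN).\tag{5.1}$$

The main step holds for any finite group.

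**Theorem 10.** *Let $G$ be a finite group, $p$ a prime, $s\ge2$ and $c\ge1$. Let $Y$ be a finite $c$-connected $G$-complex such that $Y^H$ is non-empty and $(s-2)$-connected for every $p$-subgroup $H$. Then every free $G$-CW complex of dimension at most $p^sc+1$ admits a $G$-map to $Y^\wedge_p$.*

#### 5.2.2 Discussion

Connectivity alone gives such maps up to dimension $c+1$. Theorem 10 shows that each additional degree of connectivity of the fixed sets multiplies the available range by $p$. In our application, an additional degree costs $r$ keys, which explains the form of (5.1).

For $N=\mathrm{lcm}(1,\dots,t)$ we have $\lambda(N)\le t=O(\log N)$. Hence $\kappa(N,d)=O(\log^2N)$ along this sequence when $d$ is fixed.

### 5.3 The Exact Threshold for Most $N$

Let $\rho$ be the Dickman function. It is continuous, and $\rho(u)$ is the density of the integers $N$ with no prime factor above $N^{1/u}$ [23]. We have $\rho(3)<0.05$ and $\rho(4)<0.005$.

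**Corollary 11.** *Fix $d\ge5$ and an integer $s\ge2$. The set of $N$ with $2\lambda(N)\le\kappa(N,d)\le s\lambda(N)$ has lower density at least $1-\rho(s+1)$. In particular, $\kappa(N,d)=2\lambda(N)$ on a set of lower density above $0.95$.*

Table 5.1: The threshold for $d=5$, as given by Theorems 8 and 9.

| $N$ | Factorisation | $\kappa(N,5)$ |
|---|---|---|
| 4094 | $2\cdot23\cdot89$ | 178 |
| 4095 | $3^2\cdot5\cdot7\cdot13$ | between 26 and 72 |
| 4096 | $2^{12}$ | 4096 |
| 4097 | $17\cdot241$ | 482 |
| 4098 | $2\cdot3\cdot683$ | 1366 |

**Summary**

- For $d\ge2$, the threshold is $\lambda(N)$ up to a factor logarithmic in $dN$.
- For fixed $d\ge5$, it is exactly $2\lambda(N)$ for more than 95% of all $N$, in the sense of lower density.
- For $d\ge2$, a fixed budget $k$ permits continuity for only finitely many $N$, since $N$ must divide $\mathrm{lcm}(1,\dots,k)$.

### 5.4 Proofs

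#### 5.4.1 Proof of Proposition 7

*Proof.* The map $b$ exists because $k-1\ge\kappa(N,d)$. Order statistics are continuous and permutation invariant, so $w$ is continuous and equivariant.

The total weight is positive. If $\tau<1$, this holds because the brackets in (4.1) sum to $g+(\delta/2-g)_+\ge\delta/2$. If $\tau=1$, then $g\ge\delta$ and the best key has positive weight.

If $g\ge\delta/2$, the fallback term vanishes and the support lies in $\{j:e_j>e_{(k+1)}\}$. If $g\le\delta/2$, then $\tau=0$ and the support consists of at most one key together with the support of $b$. In both cases it has at most $k$ elements.

Finally, if both gaps are at least $\delta$, then $\tau=1$ and $\varphi(e_j-e_{(k+1)})$ is the indicator of the top $k$ keys. □

#### 5.4.2 Proof of Theorem 8

Write $r=\lambda(N)$ and $N=rm$, so that $\gcd(r,m)=1$. Fix a query. For $y\in F(d,m)$, let $\varepsilon(y)$ be half the least distance between its points, or 1 if $m=1$. For $z\in F(d,r)$, define the keys
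$$\boldsymbol k_{ij}=y_j+\varepsilon(y)\frac{z_i}{1+\|z_i\|},\qquad1\le i\le r,\quad1\le j\le m.$$
These keys are distinct and depend continuously on $(z,y)$. A $k$-sparse rule assigns to them an $r\times m$ weight matrix $\boldsymbol A(z,y)$. Permuting $z$ permutes its rows, and permuting $y$ permutes its columns.

*Proof of (a).* By restricting the keys to a plane, we may take $d=2$. Fix $y$, and let $f(z)\in\Delta_{r,k}$ be the vector of row sums of $\boldsymbol A(z,y)$. The function $f$ is $S_r$-equivariant.

Suppose that all jumps are below some $\eta<1-k/r$. Then $F(2,r)$ is covered by open sets on which $f$ has total variation diameter below $\eta$. Choose a value of $f$ on each set, and combine these values with a subordinate partition of unity. Averaging over $S_r$ gives an $S_r$-map $\tilde f$ into the probability simplex that is everywhere within $\eta$ of $f$.

Every $k$-sparse probability vector is at distance at least $1-k/r$ from the uniform vector $u$. Hence $\tilde f-u$ is an $S_r$-map $F(2,r)\to V_r\setminus\{0\}$, contradicting Theorem 3(b). □

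*Proof of (b).* If $m=1$, part (a) applies. So let $m\ge2$, restrict to $d=5$, and suppose that a continuous rule with $k<2r$ exists.

**A section and its zeros.** Let $\psi(\boldsymbol A)\in V_r\oplus V_r$ consist of the vectors $(\sum_jA_{ij})_i$ and $(\sum_jA_{ij}^2)_i$, each with its mean subtracted.

Suppose that $\psi(\boldsymbol A)=0$. Every row then sums to $1/r$. There are fewer than $2r$ non-zero entries, so some row has exactly one, and its sum of squares is $1/r^2$. All rows have this sum of squares, so every row has exactly one non-zero entry.

Thus $\psi$ has finitely many zeros in $\Delta_{N,k}$. The *type* of a zero is the vector $\nu\in\mathbb N^m$ that counts the non-zero entries in each column. Row permutations preserve the type. The entries of $\nu$ sum to $r$ and $m\nmid r$, so no type is fixed by all of $S_m$.

Let $B=F(5,r)/S_r$, and let $\xi$ be the vector bundle over $B$ associated with $V_r\oplus V_r$. It is oriented, being the double of a bundle. Over $B'=B\times F(5,m)$, the function $\psi(\boldsymbol A(z,y))$ defines an $S_m$-invariant section of the pullback of $\xi$. Its zero set $Z$ is a finite disjoint union of closed sets $Z_\nu$, one for each type, and $\sigma Z_\nu=Z_{\sigma\nu}$ for $\sigma\in S_m$.

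**Splitting the Euler class.** Pulling back the Thom class along this section gives an integral class in
$$H^{2r-2}(B',B'\setminus Z)=\bigoplus_\nu H^{2r-2}(B',B'\setminus Z_\nu).$$
Let $\theta'_\nu\in H^{2r-2}(B')$ be the image of its component at $\nu$. These classes sum to the Euler class, and $\sigma^*\theta'_{\sigma\nu}=\theta'_\nu$. Moreover, $\theta'_\nu\theta'_\mu=0$ for $\nu\ne\mu$, because the open sets $B'\setminus Z_\nu$ and $B'\setminus Z_\mu$ cover $B'$.

Let $\theta_\nu\in H^{2r-2}(B)$ be the restriction of $\theta'_\nu$ to $B\times\{y\}$. It does not depend on $y$, since $F(5,m)$ is path-connected. Comparing $y$ with $\sigma y$ gives $\theta_\nu=\theta_{\sigma\nu}$. Choosing $\sigma$ with $\sigma\nu\ne\nu$, we find $\theta_\nu^2=\theta_\nu\theta_{\sigma\nu}=0$. Therefore
$$e(\xi\oplus\xi)=\Big(\sum_\nu\theta_\nu\Big)^2=0.$$

**Conclusion.** By Theorem 3(a), $B$ is homotopy equivalent to a complex of dimension $4(r-1)$, which is the rank of $\xi\oplus\xi$. In this situation the Euler class is the only obstruction to a nowhere-zero section. We obtain an $S_r$-map $F(5,r)\to V_r^{\oplus4}\setminus\{0\}$, contradicting Theorem 3(b). □

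#### 5.4.3 Proof of Theorem 10

We first establish three lemmas. The first two are known in essence, and we prove the versions we need.

**Lemma 12** (based on [16, 17])**.** *Let $H\le S_j$ be a $p$-group with $a$ orbits on $\{1,\dots,j\}$. Then $M(\Pi_j)^H$ is homotopy equivalent to a finite complex of dimension at most $a-1+\lfloor\log_pj\rfloor$.*

*Proof.* We have $M(\Pi_j)^H=M(L)$, where $L$ is the lattice of $H$-invariant partitions. Let $x\in L$ be the partition into orbits, and let $y$ be a complement of $x$.

Since $x\vee y=\hat1$, the group $H$ permutes the blocks of $y$ transitively, so each block meets every orbit. Since $x\wedge y=\hat0$, it meets each orbit only once. All blocks therefore have size $a$, and the complements form an antichain.

An invariant refinement of $y$ is determined by its restriction to one block, so $[\hat0,y]$ has length at most $a-1$. The blocks of any invariant coarsening of $y$ are permuted transitively, so their number is a power of $p$. Hence $[y,\hat1]$ has length at most $\lfloor\log_pj\rfloor$. Theorem 4 gives the claim. □

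The space $Y$ need not have a $G$-fixed base point. We therefore need an unbased version of the delooping in [13, §2].

**Lemma 13.** *For $j\ge1$, there is a functor $\mathbf R_j$ from unbased spaces to spectra with a natural fibre sequence*
$$P_jY\to P_{j-1}Y\to\Omega^\infty\mathbf R_j(Y).\tag{5.2}$$
*On based spaces, $\mathbf R_j(Y)$ is naturally equivalent to $\Sigma(\mathbb DM(\Pi_j)\wedge Y^{\wedge j})_{hS_j}$.*

*Proof.* Let $T(Y)$ be the unreduced mapping cone of $Y\to P_{j-1}Y$, based at the cone point. If $Y$ is $c$-connected with $c\ge1$, this map is $(jc+1)$-connected by Theorem 5(b). The Blakers–Massey theorem then shows that
$$Y\to\mathrm{hofib}\big(P_{j-1}Y\to T(Y)\big)$$
is $((j+1)c+1)$-connected. Applying $P_j$ and using Theorem 5(a), we obtain a fibre sequence $P_jY\to P_{j-1}Y\to(P_jT)(Y)$.

The space $T(Y)$ is $(jc+1)$-connected, so $P_{j-1}T\simeq*$ by Theorem 5(a). Thus $P_jT$ is $j$-homogeneous, and Theorem 5(c) gives $P_jT\simeq\Omega^\infty\mathbf R_j$. For based $Y$, the fibre of $P_jY\to P_{j-1}Y$ is then $\Omega^\infty\Sigma^{-1}\mathbf R_j(Y)$. Theorem 5(d) and the uniqueness in Theorem 5(c) give the formula. □

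The next lemma shows that the obstruction groups vanish.

**Lemma 14.** *Under the hypotheses of Theorem 10, $\pi_0\big((\mathbf R_j(Y)^\wedge_p)^{hG}\big)=0$ for $1\le j<p^s$.*

*Proof.* Let $A\le G$ and $C\le S_j$ be Sylow $p$-subgroups, and give $Y$ a base point in $Y^A$. Put $\Gamma=A\times C$, and consider the finite genuine $\Gamma$-spectrum
$$W=\mathbb D\big(\Sigma^\infty M(\Pi_j)\big)\wedge\Sigma^\infty Y^{\wedge j}.$$
Here $A$ acts trivially on $M(\Pi_j)$ and diagonally on $Y^{\wedge j}$, while $C$ acts on both by permuting $\{1,\dots,j\}$. Define the exact functor
$$\Psi(W')=\big((W'_{hC})^\wedge_p\big)^{hA}.$$
By Lemma 13 and two applications of F2, the spectrum $(\mathbf R_j(Y)^\wedge_p)^{hG}$ is a retract of $\Sigma\Psi(W)$. It therefore suffices to show that $\Psi(W)$ is connective.

**Geometric fixed points.** Let $\Gamma'\le\Gamma$. Let $H$ be its image in $C$, and let $a$ be the number of orbits of $H$. Choose one index in each orbit, and let $A_1,\dots,A_a\le A$ be the images of their stabilisers in $\Gamma'$. A fixed tuple is determined by its entries at these indices, so
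$$(Y^{\wedge j})^{\Gamma'}\cong Y^{A_1}\wedge\dots\wedge Y^{A_a}.$$
Each factor is $(s-2)$-connected. Up to homotopy, this smash product therefore has cells only in dimensions at least $a(s-1)$, apart from the base point.

Since $j<p^s$, Lemma 12 shows that $\mathbb D(M(\Pi_j)^H)$ has cells only in dimensions at least $-(a-1)-(s-1)$. By F3, $\Phi^{\Gamma'}W$ is the smash product of these two objects. Its cells thus have dimension at least
$$a(s-1)-(a-1)-(s-1)=(a-1)(s-2)\ge0.$$
By F3 again, $W$ is a retract of a finite complex of cells $(\Gamma/\Gamma')_+\wedge S^i$ with $i\ge0$.

**A single cell.** Connective spectra are closed under suspensions, extensions and retracts. It remains to show that $\Psi(\Sigma^\infty Z)$ is connective for $Z=(\Gamma/\Gamma')_+$.

Apply Theorem 6 to $Z$ as a $C$-complex. The summand of the trivial subgroup exhibits $(\Sigma^\infty Z_{hC})^\wedge_p$ as a retract of $((\Sigma^\infty Z)^\wedge_p)^{hC}$. The group $A$ acts on $Z$ by $C$-maps, so naturality makes this a retract of spectra with $A$-action. Taking homotopy fixed points of $A$ shows that $\Psi(\Sigma^\infty Z)$ is a retract of $((\Sigma^\infty Z)^\wedge_p)^{h\Gamma}$. This is connective by Theorem 6, now applied to $\Gamma$. □

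*Proof of Theorem 10.* All spaces in (5.2) are simply connected, and $\mathbf R_j(Y)$ has no homotopy below degree $jc+2\ge3$. The sequence is $G$-equivariant by naturality. By F1, completing it and taking homotopy fixed points gives a fibre sequence
$$\big((P_jY)^\wedge_p\big)^{hG}\to\big((P_{j-1}Y)^\wedge_p\big)^{hG}\to\Omega^\infty\big((\mathbf R_j(Y)^\wedge_p)^{hG}\big).$$
For $j<p^s$, the last space is connected by Lemma 14. Hence the first space is non-empty whenever the second is.

Starting from $P_0Y\simeq*$, we obtain a $G$-map $EG\to(P_{p^s-1}Y)^\wedge_p$. Every free $G$-CW complex $E$ admits a $G$-map to $EG$. By Theorem 5(b) and F1, the map $Y^\wedge_p\to(P_{p^s-1}Y)^\wedge_p$ is $(p^sc+1)$-connected. If $\dim E\le p^sc+1$, we can therefore lift up to $G$-homotopy, one orbit of cells at a time, to a $G$-map $E\to Y^\wedge_p$. □

#### 5.4.4 Proof of Theorem 9

*Proof.* The second inequality in (5.1) is immediate. Let $k$ be the middle expression, and note that $k\ge4$. Put $G=S_N$ and $X=\Delta_{N,k}$, so that $X$ is simply connected. Let $E$ be the join of $dN$ copies of $G$. It is a free $G$-complex of dimension $dN-1$, and it is $(dN-2)$-connected.

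**One prime at a time.** We claim that there is a $G$-map $E\to X^\wedge_p$ for every prime $p$. Let $r\ge1$ be the largest power of $p$ dividing $N$. We first choose $s\ge2$ such that
$$sr\le k,\qquad sr-2\ge1,\qquad p^s(sr-2)\ge dN.\tag{5.3}$$

If $r\ge2$, take $s=\max\{2,\lceil\log_p(dN/r)\rceil\}$. Then $sr-2\ge r$, and (5.3) follows. Any such prime also gives
$$2^k\ge2^{sr}\ge r^{3s/2}\ge r^{s+1}\ge p^sr\ge dN.$$
For the remaining primes we have $r=1$, and this inequality shows that $s=k$ satisfies (5.3).

Let $Y$ be the join of $s$ copies of $\Delta_{N,r}$. It is $(sr-2)$-connected, and forming convex combinations gives a $G$-map $Y\to X$.

Let $H\le G$ be a $p$-subgroup. Its orbit sizes are powers of $p$ that sum to $N$. Since $pr\nmid N$, some orbit has at most $r$ elements, and the uniform distribution on it lies in $\Delta_{N,r}^H$. Thus $Y^H$ is a join of $s$ non-empty complexes, and is $(s-2)$-connected. Theorem 10 and (5.3) give a $G$-map $E\to Y^\wedge_p\to X^\wedge_p$.

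**Assembling the primes.** The product of these maps is a $G$-map $E\to\prod_pX^\wedge_p$. There is also a $G$-map $EG\to X_{\mathbb Q}$, because the obstructions lie in $H^{i+1}(G;\pi_iX_{\mathbb Q})=0$. It induces a $G$-map $E\to X_{\mathbb Q}$.

Consider the two composites from $E$ to the simply connected space $X'=(\prod_pX^\wedge_p)_{\mathbb Q}$. The obstructions to a $G$-homotopy between them lie in the twisted cohomology groups $H^i(E/G;\pi_iX')$. For $1\le i\le dN-2$, these equal $H^i(G;\pi_iX')$, which vanishes because the coefficients are rational. The composites are therefore $G$-homotopic on the $(dN-2)$-skeleton $E'$.

This gives a $G$-map from $E'$ to the homotopy pullback in F1. Since $E'$ is a free $G$-CW complex, we obtain a $G$-map $E'\to X$.

Finally, the free complex in Theorem 3(a) has dimension $(d-1)(N-1)\le dN-3$, and $E'$ is $(dN-3)$-connected. There is thus a $G$-map $F(d,N)\to E'$. The composite $F(d,N)\to\Delta_{N,k}$ proves that $\kappa(N,d)\le k$. □

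#### 5.4.5 Proof of Corollary 11

*Proof.* Put $t=(dN)^{1/(s+1)}$ and $\ell=1+\log_2dN$. Consider the integers $N$ such that

1. the largest prime factor of $N$ is at least $t\ell$,
2. every divisor $p^v$ of $N$ with $p$ prime and $v\ge2$ is at most $t$, and
3. $N$ is not a prime power.

The first condition has density $1-\rho(s+1)$, by the continuity of $\rho$. The second has density one, because $\sum_p\sum_{v\ge2}p^{-v}$ converges and $t\to\infty$. The third also has density one.

For such $N$, Theorem 8(b) gives $\kappa(N,d)\ge2\lambda(N)$. Now consider the term of (5.1) belonging to $r\,\|\,N$. If $r\le t$, it is at most $t\ell\le\lambda(N)$. If $r>t$, then $r$ is prime and $r^s\ge dN/r$, so the term is at most $sr\le s\lambda(N)$. Theorem 9 completes the proof. □

## 6 | Conclusion

We asked how many keys a continuous and equivariant replacement for k-MIP attention must be allowed to use. For distinct keys in a fixed dimension $d\ge2$, the answer is the largest prime power dividing $N$, up to a logarithmic factor. For fixed $d\ge5$ and most $N$, it is exactly twice that prime power.

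### 6.1 Limitations and Opportunities

**Attention sinks.** The lower bounds require that no key is distinguished. If a query may fall back on a sink, a virtual node or its own node, we can take $b$ in (4.1) to be the point mass there. This gives continuity for every $k\ge2$. Our results show that, for fixed $k$, $d\ge2$ and large $N$, a change of metric or a preference for diverse keys cannot replace such a device.

**Efficiency.** Theorem 9 is an existence result. It gives neither an efficient algorithm for the fallback nor a bound on its Lipschitz constant.

**Remaining cases.** We have not determined $\kappa(N,d)$ for every $N$. Our bounds can differ by a logarithmic factor, and the exact formula is proved only for $d\ge5$. The upper bound also grows with $\log d$, and says nothing when $d$ is allowed to be arbitrarily large for a given $N$.

### 6.2 Future Work

The proof of Lemma 14 stops at layer $p^s$ of the Goodwillie tower. Evaluating the obstruction in that layer on $F(d,N)$ is the next step towards deciding whether, for fixed $d\ge5$, the identity $\kappa(N,d)=2\lambda(N)$ holds on a set of density one.

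## Bibliography

[1] J. De Schouwer, "Bringing k-MIP attention to graph Transformers," MSc thesis, University of Oxford, 2024.

[2] J. De Schouwer, H. Sáez de Ocáriz Borde, and X. Dong, "k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS," arXiv:2604.03815, 2026.

[3] G. Zhao *et al.*, "Explicit sparse transformer: Concentrated attention through explicit selection," arXiv:1912.11637, 2019.

[4] A. Martins and R. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," in *ICML*, 2016.

[5] T. Tran Huu *et al.*, "Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts," arXiv:2606.19036, 2026.

[6] N. Dym, H. Lawrence, and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," in *ICML*, 2024.

[7] V. A. Vassiliev, "Braid group cohomologies and algorithm complexity," *Funct. Anal. Appl.*, vol. 22, 1988.

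[8] R. Karasev, A. Hubard, and B. Aronov, "Convex equipartitions: The spicy chicken theorem," *Geom. Dedicata*, vol. 170, 2014.

[9] P. V. M. Blagojević and G. M. Ziegler, "Convex equipartitions via equivariant obstruction theory," *Israel J. Math.*, vol. 200, 2014.

[10] M. Özaydin, "Equivariant maps for the symmetric group," preprint, University of Wisconsin–Madison, 1987.

[11] S. Avvakumov and S. Kudrya, "Vanishing of all equivariant obstructions and the mapping degree," *Discrete Comput. Geom.*, vol. 66, 2021.

[12] G. Carlsson, "Equivariant stable homotopy and Sullivan's conjecture," *Invent. Math.*, vol. 103, 1991.

[13] T. G. Goodwillie, "Calculus III: Taylor series," *Geom. Topol.*, vol. 7, 2003.

[14] B. Johnson, "The derivatives of homotopy theory," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[15] G. Arone and M. Mahowald, "The Goodwillie tower of the identity functor and the unstable periodic homotopy of spheres," *Invent. Math.*, vol. 135, 1999.

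[16] G. Arone, W. G. Dwyer, and K. Lesh, "Bredon homology of partition complexes," *Doc. Math.*, vol. 21, 2016.

[17] G. Arone and L. Brantner, "The action of Young subgroups on the partition complex," *Publ. Math. IHÉS*, vol. 133, 2021.

[18] A. Björner and J. W. Walker, "A homotopy complementation formula for partially ordered sets," *European J. Combin.*, vol. 4, 1983.

[19] G. Carlsson, "Equivariant stable homotopy and Segal's Burnside ring conjecture," *Ann. of Math.*, vol. 120, 1984.

[20] L. G. Lewis, J. P. May, and M. Steinberger, *Equivariant Stable Homotopy Theory*. Springer, 1986.

[21] A. K. Bousfield and D. M. Kan, *Homotopy Limits, Completions and Localizations*. Springer, 1972.

[22] E. Dror, W. G. Dwyer, and D. M. Kan, "An arithmetic square for virtually nilpotent spaces," *Illinois J. Math.*, vol. 21, 1977.

[23] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., ch. III.5. American Mathematical Society, 2015.
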